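\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Large-Capacity Blocking Under First-Fit: Greedy Limit Laws for Chordal Networks With Equal or Graded Widths, and an Unbounded Gap to Random-Fit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study first-fit (FF) spectrum allocation in the exact Markov model of an elastic optical network with fixed routes and no spectrum conversion, as the number of slices and the arrival rates grow in proportion. We prove that the stationary blocking probabilities converge, at every load, in two families of networks. In the first, all demands have the same width and the conflict graph of the classes is chordal, as on every line. In the second, the widths are graded: conflicting classes differ in width, and the wider neighbors of each class conflict pairwise. In both families FF executes a greedy covering algorithm in the limit, and in the second this gives an explicit formula. We then show that FF blocks a positive fraction of the traffic at some load inside the capacity region in every network where four classes of equal width induce a path in the conflict graph. Finally, we give a sufficient condition, for any topology and widths, under which blocking vanishes for random-fit (RF). On suitable tree networks with $n$ classes, RF carries $\Omega(\log n)$ times as much traffic as FF with vanishing blocking. This reverses the ranking usually observed in simulations.
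\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} elastic optical network (EON) serves a connection on a block of adjacent spectrum slices, which must be the same on every link of the route. The two standard ways to choose the block are first-fit (FF), which takes the lowest feasible one, and random-fit (RF), which takes a uniformly random feasible one. Singh and Jukan \cite{sj} formulated the exact Markov chain of such a network. It can be solved only for very small systems, and FF is the harder policy to approximate. In their larger examples, the FF estimates rest on counts of RF states. Their simulations agree with the common view that FF, which packs the spectrum tightly, blocks less than RF.

This leaves two questions. What does FF do to the spectrum of a large network? And is it in fact the better policy? We address both in the exact chain without spectrum conversion, in the limit of many slices. No independence between links is assumed.

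For chordal conflict graphs with equal or graded widths, we show that FF sorts the traffic. At each position of the spectrum, it uses compatible classes that give the largest number of connections per slice, among the classes whose load has not been absorbed lower down. This greedy order serves the easily combined classes together, and can leave the conflicting ones to be served one after another. The resulting loss does not disappear with size. On a unidirectional three-node ring with uniform traffic of unit width, FF starts to block at three quarters of the capacity, whereas RF reaches the full capacity. On tree networks the ratio between the two policies is unbounded.

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} describes the model. Section \ref{sec:ff} states the limit laws for FF. Section \ref{sec:compare} compares FF with the capacity region and with RF. Examples follow in Section \ref{sec:examples} and conclusions in Section \ref{sec:conclusion}. The proofs are in the appendices.

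\begin{table*}[t]
\centering
\caption{Related work and this work on blocking without spectrum conversion.}
\label{tab:related}
\begin{tabular}{|l|l|l|l|l|}
\hline
Work & Policy & System & Widths & Result \\ \hline\hline
\cite{sj} & FF, RF & Any network & Any & Exact chain for small systems; approximations \\ \hline
\cite{ka,sun} & FF & Networks & Equal & Approximations \\ \hline
\cite{cks,esw} & FF & One unbounded link & Equal; discrete & Asymptotic optimality \\ \hline
Theorem \ref{thm:bands} & FF & Chordal conflict graph & Graded & Explicit limit at every load \\ \hline
Theorem \ref{thm:equal} & FF & Chordal conflict graph & Equal & Convergence to a greedy schedule at every load \\ \hline
Theorem \ref{thm:rf} & RF & Any network & Any & Sufficient condition for vanishing blocking \\ \hline
\end{tabular}
\end{table*}

\section{Related Work and Our Contribution}\label{sec:related}
Blocking under FF in optical networks has mainly been studied through simulation and approximation, e.g., in \cite{ka,sun} for a fixed grid and in \cite{sj} for EONs. The scaling used here is due to Kelly \cite{kelly}, and its separation of time scales was analyzed by Hunt and Kurtz \cite{hk}. Their networks have no continuity or contiguity constraint.

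The closest rigorous results concern a single link. Coffman, Kadota and Shepp \cite{cks} proved that FF on a half-line wastes a vanishing fraction of the space when all items have the same size. Ernst, Stolyar and Wang \cite{esw} treated increasing sequences of sizes, and showed that the limiting packing has no gaps and is sorted by size. For servers with general packing constraints, Stolyar \cite{st17} proved local stability of uniformly random placement and suggested FF for future study. He later analyzed random placement combined with FF for the choice of empty servers \cite{st24}.

Our contribution, summarized in Table \ref{tab:related}, is to determine the limit of FF in networks of the two families above, to show that its single-link optimality is lost, and to prove that RF can beat it by an arbitrary factor. Three ideas are taken from \cite{esw}: induction along the spectrum, the drift bound of Lemma \ref{lem:drift}, and induction on the number of moves needed to merge gaps. Networks add two difficulties. Conflicts are not transitive, and tied classes compete for the same gaps, so that persistent oscillations must be excluded.

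Our trees adapt the classical bad example for first-fit coloring in an adversarial order \cite{gl}. Here Poisson traffic produces the bad order by itself. We also use the analysis of greedy covering \cite{lovasz}, the stability of priority matchings under deletion of a vertex \cite{kvv}, an exchange argument for stable sets \cite{kmm}, and entropy production \cite{schnak}. The condition in Theorem \ref{thm:rf} is in the spirit of local pooling \cite{dw}.

\section{Model Description}\label{sec:model}
We use the RF and FF chains of \cite{sj}. A \emph{class} is a route together with a demand width. The assumptions are as follows.
\begin{itemize}
\item Every link has slices $1,\dots,C$. There are finitely many classes, and class $k$ has a fixed route and a width $d_k$.
\item Class $k$ requests form a Poisson process of rate $C\lambda_k>0$. Holding times are exponential with rate $\mu_k>0$. All of these are independent.
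\item A connection $(k,i)$ has \emph{start} $i$ and occupies slices $i,\dots,i+d_k-1$ on its whole route. It is \emph{feasible} if these slices exist and are free. FF chooses the lowest feasible start, and RF a uniform one. A request without a feasible start is lost.
\end{itemize}
Let $\pi$ be the stationary law, $n_k$ the number of class $k$ connections, and $\rho_k=\lambda_k/\mu_k$. Then $n_k$ is stochastically at most Poisson with mean $C\rho_k$, and the blocking probability is
\begin{equation}\label{eq:little}
B_k=1-\frac{\E n_k}{C\rho_k}.
\end{equation}
We let $C\to\infty$ with the other parameters fixed. A policy is \emph{lossless} at $\rho$ if $B_k\to0$ for every $k$. We write $D=\max_kd_k$ and $\bar\mu=\sum_k\mu_k$.

Two distinct classes \emph{conflict} if their routes share a link. This defines the \emph{conflict graph}. A set of classes is \emph{stable} if no two conflict, and a \emph{clique} if every two do. The \emph{pattern} $\sigma_i$ of slice $i$ is the set of classes that occupy it, and is always stable. The \emph{weight} of a stable set,
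\[
w(I)=\sum_{k\in I}1/d_k,
\]
is the number of connections per slice in a region with pattern $I$.

Let $\chi(\rho)$ be the least value of $\sum_Ix_I$ over nonnegative numbers $x_I$, indexed by stable sets, with $\sum_{I\ni k}x_I\ge d_k\rho_k$ for all $k$. Averaging over slices shows that no policy is lossless if $\chi(\rho)>1$. If $\chi(\rho)<1$, a static partition of the spectrum gives each class an underloaded Erlang system and is lossless. Hence $\{\chi\le1\}$ is the \emph{capacity region}.

\section{Limiting Blocking Under First-Fit}\label{sec:ff}
\subsection{Unequal Widths}
A set $A$ of classes is \emph{reduced by} $I=\{k_1,\dots,k_m\}$ if $A$ can be partitioned into cliques $Q_1,\dots,Q_m$ such that
\begin{itemize}
\item $k_r$ is a narrowest member of $Q_r$;
\item $k_r$ conflicts with no member of $Q_{r+1},\dots,Q_m$.
\end{itemize}
Then $I$ is stable, and it has both the largest weight and the largest size among the stable subsets of $A$.

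The \emph{band schedule} assigns a pattern $I(t)$ to scaled spectrum positions $t\ge0$. Put $y_k(t)=\int_0^t\mathbf 1\{k\in I(u)\}\,du$, and call $k$ \emph{active} at $t$ if $y_k(t)<d_k\rho_k$. Starting from $t=0$, repeat the following with the current active set $A$.
\begin{enumerate}
\item If $A$ is empty, use the empty pattern from here on, and put $\bar t=\infty$.
\item If $A$ has a unique heaviest stable subset and is reduced by it, use that subset until a class ceases to be active. This interval is a \emph{band}.
\item Otherwise stop, and let $\bar t$ be the current position.
\end{enumerate}

\begin{theorem}\label{thm:bands}
In any network under FF, the expected number of slices $i\le C\min(\bar t,1)$ with $\sigma_i\ne I(i/C)$ is $o(C)$. In particular, if $\bar t\ge1$, then
\begin{equation}\label{eq:limit}
\lim_{C\to\infty}B_k=1-\frac{y_k(1)}{d_k\rho_k}\quad\text{for all }k.
\end{equation}
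\end{theorem}

Call a network \emph{graded} if conflicting classes have different widths, and the wider classes in conflict with any given class form a clique. In a graded network, repeatedly remove from $A$ a narrowest class together with its neighbors. This reduces $A$, and each $k_r$ is the only narrowest member of $Q_r$. The heaviest stable subset is therefore unique. Thus $\bar t=\infty$, and \eqref{eq:limit} holds at every load. On a single link with distinct widths, the schedule is the narrow-first order of \cite{esw}.

\subsection{Equal Widths}
With equal widths, ties are typical. A graph is \emph{chordal} if it has no induced cycle of length four or more. Conflict graphs are chordal on lines, on trees directed away from a root, and in graded networks.

\begin{theorem}\label{thm:equal}
Let all widths be equal and the conflict graph be chordal. Under FF, at every load, the measure
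\[
P_C=\frac1C\sum_{i=1}^C\delta_{(i/C,\,\sigma_i)}
\]
converges weakly, in probability, to a deterministic measure $p(t,I)\,dt$. Put
\begin{align*}
y_k(t)&=\int_0^t\sum_{I\ni k}p(u,I)\,du,\\
A(t)&=\{k:y_k(t)<d_k\rho_k\}.
\end{align*}
For almost every $t$, the distribution $p(t,\cdot)$ is supported on the largest stable subsets of $A(t)$. Moreover, \eqref{eq:limit} holds.
\end{theorem}

The shares of the tied patterns are thus deterministic, but we do not obtain them in closed form.

\section{Comparing First-Fit and Random-Fit}\label{sec:compare}
We first compare FF with the capacity region. Let $\alpha$ be the largest size of a stable set, and $H_\alpha=1+\frac12+\dots+\frac1\alpha$.

\begin{theorem}\label{thm:capacity}
The following hold under FF.
\begin{enumerate}
\item[(a)] In any network, suppose that classes $a,b,b',a'$ induce a path, in this order, with $d_a\le d_b$ and $d_{a'}\le d_{b'}$. Then some strictly positive $\rho$ has $\chi(\rho)<1$ and $\liminf_C\max_kB_k>0$.
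\item[(b)] With equal widths and a chordal conflict graph, FF is lossless at all $\rho$ with $\chi(\rho)<1$ if and only if no four classes induce a path.
\item[(c)] If the network is graded, or chordal with equal widths, FF is lossless whenever $\chi(\rho)<1/H_\alpha$.
\end{enumerate}
\end{theorem}

Suppose that every width is offered on every route, as in \cite{sj}. Then (a) applies as soon as three consecutive links support the routes $(e_1)$, $(e_1,e_2)$, $(e_2,e_3)$ and $(e_3)$. Next we turn to RF, writing $j\sim k$ for conflict.

\begin{theorem}\label{thm:rf}
In any network, RF is lossless at $\rho$ if every nonempty set $S$ of classes contains a class $k$ with
\begin{equation}\label{eq:rf}
d_k\rho_k+\sum_{j\in S,\ j\sim k}(d_j+d_k-1)\rho_j<1.
\end{equation}
\end{theorem}

Every chordal graph has a vertex whose neighbors form a clique \cite{dirac}. With unit widths, \eqref{eq:rf} holds at such a vertex whenever $\chi(\rho)<1$. So on chordal networks with unit widths, RF is lossless throughout the interior of the capacity region.

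\begin{theorem}\label{thm:gap}
For every $m\ge2$ and every common width $d$, there is a directed tree network with $3^{m-1}$ classes and at most two routes per link with the following property. If $d\rho_k=\beta$ for all $k$, then $\chi(\rho)=2\beta$, RF is lossless for $\beta\le1/3$, and FF is lossless if and only if $\beta\le1/m$. For $\beta\ge1/(m-1)$, FF blocks some class with probability tending to one.
\end{theorem}

Hence the factor $H_\alpha$ in Theorem \ref{thm:capacity}(c) has the right order. Also, for every $\varepsilon>0$ there is a network with all links loaded below $\varepsilon$ in which FF shuts out a route and RF is lossless.

\section{Numerical Examples}\label{sec:examples}
The values in Table \ref{tab:examples} follow from the theorems and refer to the limit $C\to\infty$.

\begin{table}[t]
\centering
\caption{Values of the load parameter in the examples.}
\label{tab:examples}
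\begin{tabular}{@{}lccc@{}}
\toprule
Network & Capacity & FF blocks & RF lossless\\
 & & above & below\\ \midrule
3-ring, width 1 & $1/3$ & $1/4$ & $1/3$\\
3-ring, widths 3 and 4 & $1/21$ & $1/24$ & --\\
3-link line, widths 3 and 4 & $1/9$ & $1/13$ & $1/11$\\
Tree of Theorem \ref{thm:gap} & $1/2$ & $1/m$ & $1/3$\\ \bottomrule
\end{tabular}
\end{table}

\subsection{Ring Network}
Take the unidirectional three-node ring with its six routes, unit widths, and $\rho_k=x\le1$. The conflict graph is chordal. FF gives $[0,x]$ to the three one-hop classes. The two-hop classes conflict pairwise and share the rest. By Theorem \ref{thm:equal} and symmetry, their blocking tends to $(4x-1)^+/(3x)$. This approaches $1/3$ as $x\uparrow1/3$, while RF is still lossless.

Now offer both widths $3$ and $4$ on each route, with $\rho_k=x\le1/3$. The first band has length $3x$ and holds only one-hop classes. The two-hop classes need a further $21x$, so FF blocks when $x>1/24$.

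\subsection{Line Network}
On three links, offer width $3$ with load $5x/3$ on $(e_1)$ and $(e_3)$, and width $4$ with load $x\le1/5$ on $(e_1,e_2)$ and $(e_2,e_3)$. Condition \eqref{eq:rf} holds if $11x<1$. The first FF band has length $5x$, and the two-hop classes need a further $8x$. The lower limit of their mean blocking is at least $(13x-1)/(8x)$, which approaches $1/4$ as $x\uparrow1/11$.

\section{Conclusions}\label{sec:conclusion}
In this paper, we showed that FF converges to a greedy schedule on chordal networks with equal or graded widths. We also showed that its order of service can cost an unbounded factor against RF. The results are asymptotic and give no rate, so they do not contradict the advantage of FF at the sizes simulated in \cite{sj}. The complete FF limit remains open for general conflict graphs and general mixtures of widths. There, Theorem \ref{thm:bands} describes the spectrum only up to $\bar t$.

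\appendices
\section{Two Lemmas on First-Fit}
In this appendix, $C$ may run through any sequence tending to infinity. The $\lambda_k$ may depend on $C$, provided that they converge, possibly to zero.

We use two consequences of stationarity. First, each connection $(k,i)$ is set up at the same mean rate as it departs. We call this \emph{flow balance}. Second, the total jump rate is at most $\kappa_0C$ for a constant $\kappa_0$. So if every state of a set $\mathcal U$ jumps into $\mathcal V$ at rate at least $\gamma C$, then
\begin{equation}\label{eq:step}
\pi(\mathcal V)\ge\gamma\,\pi(\mathcal U)/\kappa_0.
\end{equation}

Let $N_k(v)$ be the number of feasible class $k$ connections with start at most $vC$. Let $M_k(v)$ be the largest number of them that are pairwise disjoint. Choosing greedily from the left gives $N_k(v)\le DM_k(v)$. A transition changes either quantity by at most $2D$.

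\begin{lemma}\label{lem:drift}
Suppose that in each state the sum, over departures, of the rate times the increase of $M_k(v)$ is at most $(\lambda_k-\gamma)C+Z$. Here $\gamma\in(0,\lambda_k]$ is a constant, $Z\ge0$ and $\E Z=o(C)$. Then $N_k(v)$ is tight.
\end{lemma}
\begin{IEEEproof}
Arrivals never increase $M=M_k(v)$, and a class $k$ arrival decreases it when it is positive. Stationarity of $(M-n)^+$ gives
\[
\lambda_k\Pr[M>n]\le(\lambda_k-\gamma)\Pr[M>n-2D]+o(1).
\]
So $\limsup_C\Pr[M>n]$ decays geometrically in $n$.
\end{IEEEproof}

\begin{lemma}\label{lem:search}
Let $0\le u<v\le1$ and $\Lambda=(uC,vC]$, and let $A$ be reduced by $I$. Suppose that every $k\in A$ has $\lim\lambda_k>0$ and $N_k(v)$ tight. Suppose also that the expected number of connections of other classes starting in $\Lambda$ is $o(C)$. Then:
\begin{enumerate}
\item[(i)] the expected number of $i\in\Lambda$ for which $\sigma_i$ is not a heaviest stable subset of $A$ is $o(C)$;
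\item[(ii)] $\liminf C^{-1}\E\,\#\{i\in\Lambda:\sigma_i=I\}>0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: a potential.} Let $F$ be the set of starts in $\Lambda$ that are feasible for some class of $A$. Since $|F|$ is tight and at most $C$, we have $\E|F|=o(C)$. Split $F$ into \emph{clusters} wherever consecutive elements differ by more than $D$. Let $\Phi$ be the number of clusters plus the number of $A$-connections starting in $\Lambda$. Its jumps are bounded.

By flow balance, the following transitions have total mean rate $o(C)$: those with start within $2D$ of an end of $\Lambda$, those in $\Lambda$ of classes outside $A$, and departures with start within $2D$ of $F$. Any other departure in $\Lambda$ removes one connection and creates exactly one cluster, so it preserves $\Phi$. An $A$-arrival in $\Lambda$ adds one connection and affects only one cluster, so it cannot decrease $\Phi$. By stationarity, transitions that increase $\Phi$ have mean rate $o(C)$.

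\emph{Step 2: moves.} Fix a large $L$. Tile $\Lambda$, apart from a bounded margin of at least $D$ at each end, with windows $W=[a,b]$ of $L$ slices. A state is \emph{quiet} at $W$ if only classes of $A$ meet $W$ and $F\cap W=\emptyset$. The expected number of windows that are not quiet is $o(C)$.

A \emph{move} from a quiet state removes a connection $c$ starting in $[a+2D,b-2D]$, and then inserts a class of $A$ at its lowest feasible start in $W$, if there is one. Every $A$-connection with a feasible start in $W$ after the removal overlaps $c$, and so lies in $[a+D,b]$. The move is a \emph{gain} if the resulting state is not quiet at $W$.

Let $G_1(W)$ be the set of quiet states that admit a gain. For $n>1$, let $G_n(W)$ be the set of quiet states that admit a move into $G_{n-1}(W)$. An $A$-arrival in a quiet state starts outside $W$, and thus misses $[a+D,b]$. It therefore commutes with the moves and preserves each $G_n(W)$. Likewise, $G_n(W)$ can be left only by a departure meeting $[a,b+D]$, or by an arrival meeting $W$ of a class outside $A$.

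\emph{Step 3: gains are rarely within reach.} Let $g_n$ be the number of windows $W$ for which the state is in $G_n(W)$. We prove by induction that $\E g_n=o(C)$.

Suppose not. By tightness there are $\delta,M>0$ such that, along a subsequence,
\[
\Pr\Big[g_n\ge\delta C,\ \sum_{k\in A}N_k(v)\le M\Big]\ge\delta.
\]
From such a state, at most $M$ suitable $A$-arrivals make the sum zero without lowering $g_n$. By \eqref{eq:step}, the resulting states have probability bounded away from zero.

In such a state, choose in each window counted by $g_n$ a move that witnesses membership in $G_n(W)$. The connections to be removed depart at total rate at least $\delta C\min_k\mu_k$. After one of these departures, an arrival of the chosen class completes the move, because it has no lower feasible start. By \eqref{eq:step}, transitions that complete such moves have mean rate at least $\delta'C$ for some $\delta'>0$.

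For $n=1$ these transitions increase $\Phi$, contrary to Step 1. For $n>1$ they enter some $G_{n-1}(W)$ from outside. But the entrance rate of a set equals its exit rate. By Step 2, the exit rates sum to $O(\E g_{n-1})+o(C)=o(C)$, a contradiction.

\emph{Step 4: sweeps.} Put $W_r=[a_r,b_r]=[a+4Dr,b-4Dr]$. We claim that from any quiet state, at most $mL$ moves lead either to a gain or to a quiet state in which each of $k_1,\dots,k_m$ covers $W_m$.

Assume that no gain occurs and that $k_1,\dots,k_r$ cover $W_r$. Then no other member of $Q_1,\dots,Q_r$ meets $W_r$. So a connection of class $k=k_{r+1}$ inside $W_r$ is feasible exactly when it meets no connection of $Q=Q_{r+1}$. By quietness, any $D$ consecutive slices of $W_r$ meet a $Q$-connection.

The $Q$-connections occupy disjoint slices. Process those starting in $[a_r+2D,b_r-2D]$ from left to right, replacing each by class $k$ in one move. This is possible because $k$ is narrowest in $Q$. The first replacement starts before $a_r+4D$. Each later one starts immediately after its predecessor: that start is feasible, and a lower one cannot overlap the removed connection while avoiding the predecessor. The resulting run reaches $b_r-3D$, since otherwise the next $D$ slices would meet no $Q$-connection. So $k$ covers $W_{r+1}$, which proves the claim.

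\emph{Step 5: conclusion.} Moves preserve the number of connections starting in $W$. By Steps 3 and 4, this number is at least $w(I)(L-8Dm)$, except in an expected $o(C)$ windows. The number of connections starting in $\Lambda$ is $\sum_{i\in\Lambda}w(\sigma_i)+O(1)$. As $L$ is arbitrary,
\[
\E\sum_{i\in\Lambda}w(\sigma_i)\ge w(I)|\Lambda|-o(C).
\]
All but an expected $o(C)$ of these patterns lie in $A$ and so have weight at most $w(I)$. This gives (i).

Suppose (ii) fails along a subsequence. Let $G_1'(W)$ be the set of quiet states in which some slice of $W$ has pattern $I$, and define $G_n'(W)$ from it as before. Then $\sum_W\pi(G_1'(W))=o(C)$. Since $I$ is maximal in $A$, the set $G_1'(W)$ is preserved by $A$-arrivals. The induction of Step 3 therefore applies to $G_n'$ as well. By Step 4, every quiet state lies in some $G_n(W)$ or $G_n'(W)$ with $n\le mL+1$. So only $o(C)$ windows are quiet on average, contrary to Step 2.
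\end{IEEEproof}

\section{Proof of Theorem \ref{thm:bands}}
Let $t^*$ be the largest $t\le\min(\bar t,1)$ such that the assertion holds for the slices up to $tC$. Suppose $t^*<\min(\bar t,1)$, and let $A$ be the active set at $t^*$.

A class $k\notin A$ has on average $C\rho_k-o(C)$ connections starting below $t^*C$. As $\E n_k\le C\rho_k$, it has $o(C)$ above. If $A$ is empty, the assertion thus extends beyond $t^*$. Otherwise fix $k\in A$ and a small $h>0$, and consider the departures that can increase $M_k(t^*+h)$.

Call a connection \emph{good} if all slices within distance $2D$ of it lie in a single band, lie below $t^*C$, and have the pattern $I$ of that band. Suppose a good connection of class $j$ departs and makes a class $k$ connection feasible. Then $k$ neither belongs to $I-j$ nor conflicts with a member of it. Since $k$ was active in that band and $I$ was maximal, either $k=j$ or $k\sim j$. The slices on both sides are still covered by $j$, so $d_k\le d_j$. Hence $w(I-j+k)\ge w(I)$, and uniqueness forces $k=j$. In that case exactly one start becomes feasible.

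There are at most $Cy_k(t^*)/d_k$ good connections of class $k$. The other connections starting below $t^*C$ that are not good number $o(C)$ on average. Those starting higher contribute at most $2D\bar\mu(hC+D+1)$ to the sum in Lemma \ref{lem:drift}. Since $\mu_ky_k(t^*)/d_k<\lambda_k$, that lemma makes $N_k(t^*+h)$ tight for small $h$.

Lemma \ref{lem:search}(i) now extends the assertion beyond $t^*$, a contradiction. Formula \eqref{eq:limit} follows from \eqref{eq:little}.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:equal}}
With common width $d$, FF started from the empty state uses only starts congruent to $1$ modulo $d$. After rescaling, we may therefore take $d=1$.

In this appendix, time is measured in units of $1/C$. Class $k$ requests then have rate $\lambda_k$, and departures from $(uC,vC]$ have total rate at most $\bar\mu(v-u)+o(1)$. A request \emph{passes} $u$ if it is not placed in a slice $i\le uC$. Let $Y_k(u,T)$ count the class $k$ requests that pass $u$ during $[0,T]$. If $P_C$ converges on $[0,u]$, flow balance gives
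\[
\E Y_k(u,T)\to\nu_k(u)T,\qquad\nu_k(u)=\mu_k(\rho_k-y_k(u)).
\]

Events indexed by $T$ are \emph{unlikely} if the $\limsup_C$ of their probabilities is at most $\kappa e^{-cT}$ for some $\kappa,c>0$ and all $T$. Call $u$ \emph{regular} if $\{|Y_k(u,T)-\nu_k(u)T|>\delta T\}$ is unlikely for all $k$ and $\delta>0$. The position $0$ is regular.

Let $t^*$ be the supremum of those $t$ for which $P_C$ converges on $[0,t]$, with the asserted support, and all $u\le t$ are regular. Convergence then holds on $[0,t^*]$. If $t^*=1$ we are done. We are also done if $A=A(t^*)$ is empty, because the remaining spectrum then holds $o(C)$ connections on average. Otherwise we extend both properties beyond $t^*$, which is a contradiction.

\subsection{Waiting Times}
Let $u$ be regular, $v\ge u$, and $3\bar\mu(v-u)<\nu_k(u)$. We claim that
\begin{equation}\label{eq:tails}
\{Y_k(v,T)=0\}\ \text{ and }\ \{N_k(v)>T\}\ \text{ are unlikely.}
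\end{equation}
Let $-\tau$ be the last time before $0$ at which class $k$ passed $v$. At that time $N_k(v)=0$. So every later class $k$ request that passed $u$ before time $0$ needed its own departure from $(uC,vC]$ during $(-\tau,0)$.

These departures are dominated by a Poisson process of rate below $\nu_k(u)/3$. For any $T_1$, regularity and a union bound over unit intervals give $\limsup_C\Pr[T\le\tau\le T_1]\le\kappa e^{-cT}$, with constants independent of $T_1$.

For $\tau>T_1$, cut the past into blocks of length $T_1$. By the maximal ergodic inequality, the probability that the passing rate over some number of most recent blocks is below $0.9\,\nu_k(u)$ is at most a constant times $\E|Y_k(u,T_1)/T_1-\nu_k(u)|$. Outside this event, at least $0.45\,\nu_k(u)\tau$ requests of class $k$ pass $u$ in $(-\tau,0)$. Hence $\limsup_C\Pr[\tau>T_1]\to0$ as $T_1\to\infty$. This proves the first half of \eqref{eq:tails}. The second follows because $N_k(v)$ is at most the number of departures in $(-\tau,0)$.

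Taking $u$ close to $t^*$, we can fix $v\in(t^*,1]$ so that \eqref{eq:tails} holds and $v-t^*<\rho_k-y_k(t^*)$ for all $k\in A$. Put $A(u)=A$ on $[t^*,v]$.

By chordality, $A$ can be reduced by repeatedly removing a class whose neighbors form a clique, together with these neighbors. So Lemma \ref{lem:search} applies. Any subsequential limit in law of $P_C$ on $[0,v]$ therefore has a random density $q$ that equals $p$ on $[0,t^*]$ and is supported on the largest stable subsets of $A(u)$. By Skorokhod's representation, we may assume $P_C\to q$ almost surely along the subsequence.

\subsection{A Matching Queue}
Given $q$, define a queue that starts empty. Requests of class $k$ arrive at rate $\lambda_k$. \emph{Holes} $(u,I,j)$, with $j\in I$, appear as a Poisson process of intensity $\mu_jq(u,I)\,du$. Such a hole accepts the classes of $A(u)$ that fit in a slice with pattern $I-j$. Each request removes the lowest hole that accepts it, if any. It passes $u$ if it removes no hole at a position up to $u$.

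For arbitrary acceptance sets, this rule has the following property.
\begin{enumerate}
\item[(M)] Adding or deleting one hole or request changes the set of requests passing $u$ by at most one element.
\end{enumerate}
Indeed, consider only holes up to $u$. An added request either passes and changes nothing else, or leaves the other system with one extra hole. If one system has one extra hole, this remains true after each request, unless the request finds a hole in that system alone. From then on the systems agree.

Apply the same rule to the requests and departures of the real network during $[0,T]$. Conditionally on the initial state, the result converges in law to the queue with profile $q$. With probability tending to one, each departure occurs in a slice $i$ that is unchanged since time $0$ and whose pattern is a largest stable subset of $A(i/C)$.

Call a request \emph{exceptional} if it is placed in a slice $i\le vC$ and either its class is outside $A(i/C)$ or the slice has had no departure since time $0$. Let $\Xi$ be their number. For $k\notin A$, let $t_k$ be the first position with $y_k(t_k)=\rho_k$, and put $u_k=t_k-\eta$ for a small $\eta>0$. Then
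\[
\Xi\le\sum_{k\in A}N_k(v)+\sum_{k\notin A}\big(N_k(u_k)+Y_k(u_k,T)\big).
\]
Each $u_k$ is regular and $0<\nu_k(u_k)\le\mu_k\eta$, so \eqref{eq:tails} also holds at $u_k$. Hence $\{\Xi>\delta T\}$ is unlikely for every $\delta>0$. As $\Xi$ is at most the number of requests, $\limsup_C\E\Xi=o(T)$.

Now delete the exceptional requests from the input. When one of them enters the slice of an unfilled hole, delete that hole and create, at that time, a hole accepting the active classes that still fit. The rule then reproduces the real placement of every other request, because a slice refilled by an active class admits no second active class. By (M), with probability tending to one,
\begin{equation}\label{eq:compare}
\begin{gathered}
\text{the real and matching streams passing any }u\le v\\
\text{differ in at most }4\Xi\text{ requests.}
\end{gathered}
\end{equation}

\subsection{Swap Rates}
Let $\mathcal M$ be the family of largest stable subsets of $A$. A \emph{swap} is a step $I\to I-j+k$ within $\mathcal M$ with $k\neq j$. Swaps connect $\mathcal M$. Indeed, for distinct $I,J\in\mathcal M$, the graph on $I\triangle J$ is bipartite and chordal, hence a forest. Its two sides have equal size, so some member of $J\setminus I$ has at most one neighbor in $I$. It has exactly one by maximality, and swapping it in brings $I$ closer to $J$.

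Fix $\theta\ge1$. For a stream of requests on $[0,T]$, let $r_{Ijk}$ be the fraction of times $\tau\in[0,T]$ with the following property: the first later request of a class in $A$ that fits $I-j$ has class $k$ and comes by time $\tau+\theta$. Adding or deleting one request changes $r_{Ijk}$ by at most $\theta/T$.

Let $R(u,q)$ be the Markov generator on $\mathcal M$ with swap rates $\mu_j\E r_{Ijk}$, computed for the stream passing $u$ in the queue with profile $q$. Below, $|\cdot|$ is the $\ell^1$ norm, and the constants $\kappa,c,\gamma$ do not depend on $T,\theta,\varepsilon,\xi$ or $h$. Coupling the holes and using (M) gives
\begin{equation}\label{eq:lip}
|R(u,q)-R(u,q')|\le\kappa\theta\int_0^u|q(t,\cdot)-q'(t,\cdot)|\,dt.
\end{equation}

By tightness and \eqref{eq:step}, the probability that $N_k(v)=0$ for all $k\in A$ is bounded below. From such a state, with probability bounded below, the next event is a request of a prescribed class of $A$ and occurs within one time unit. By \eqref{eq:compare}, the swap rates of $R(t^*,q)$ with $\theta=1$ are thus bounded below for large $T$. They do not depend on $q$. Moving from $t^*$ to $u$ changes them by at most $\kappa(u-t^*)$, and they increase with $\theta$. So there are $c_0,h_1>0$ such that, for large $T$, all swap rates lie in $[c_0,\bar\mu]$ for every $q$, every $\theta\ge1$ and every $u\in[t^*,t^*+h_1]$.

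Let $\mathcal R$ be the set of generators on the swaps with rates in this interval. By Doeblin's argument, the transition matrices $\Pi_\tau$ of all time-dependent chains with generators in $\mathcal R$ satisfy $|z\Pi_\tau|\le\kappa e^{-\gamma\tau}|z|$ for vectors $z$ of sum zero. So $\|z\|=\sup e^{\gamma\tau}|z\Pi_\tau|$, taken over these chains and $\tau\ge0$, is a norm that every $R\in\mathcal R$ contracts at rate $\gamma$. Mollifying it gives, for each $\xi>0$, an even smooth $f$ with bounded second derivatives, $|\nabla f|\le\kappa$, and
\begin{equation}\label{eq:contract}
\nabla f(z)\cdot zR\le-\gamma|z|+\xi\qquad(R\in\mathcal R).
\end{equation}
We extend $f$ to all vectors by projecting onto those of sum zero.

\subsection{The Limit Is Deterministic}
Fix a cell $(u,u+\varepsilon]\subset(t^*,t^*+h_1]$. Let $z_C(\tau)$ list the fractions of its slices with each pattern of $\mathcal M$. Then $z_C(0)\to z$, the average of $q$ over the cell. Let $V_C$ be the conditional mean of $(C/T)(z_C(T)-z_C(0))$ given the initial state.

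Given that state, the stream reaching slice $i$ depends only on the requests and on the lower slices. It is independent of the departure clocks of slice $i$. If the slice has pattern $I\in\mathcal M$, class $j$ leaves at rate $\mu_j/C$ and is replaced by the next fitting request of this stream. Hence
\begin{multline}\label{eq:drift}
\limsup_C\E|V_C-zR(u,q)|\\
\le\kappa(\theta\varepsilon+e^{-c\theta})+o_T(1),
\end{multline}
where $o_T(1)\to0$ as $T\to\infty$ with $\theta$ and $\varepsilon$ fixed. The errors are accounted for as follows.
\begin{itemize}
\item Refills that take longer than $\theta$, or end after $T$, cost $\kappa(e^{-c\theta}+\theta/T)$ by \eqref{eq:tails}.
\item The stream reaching $i$ differs from the stream passing $u$ by requests placed in the cell. Their mean number is at most $\bar\mu\varepsilon T+o(1)$, which costs $\kappa\theta\varepsilon$.
\item Replacing the real stream by the matching stream costs $\kappa\theta\,\E\Xi/T$ by \eqref{eq:compare}.
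\item Exceptional placements in the cell cost $\kappa\,\E\Xi/(\varepsilon T)$. Second departures from a slice, and departures from slices with initial pattern outside $\mathcal M$, cost $o(1)$.
\end{itemize}

For a fixed vector $z'$, stationarity of $f(z_C-z')$ and Taylor's formula give $\E[\nabla f(z_C(0)-z')\cdot V_C]\to0$. So $|\E[\nabla f(z-z')\cdot zR(u,q)]|$ obeys the bound in \eqref{eq:drift}, up to a constant and uniformly in $z'$.

Let $q'$ be a limit along any subsequence, taken independent of $q$, and let $z'$ be its cell average. Add the bounds for $q$ and $q'$, and use $zR-z'R'=(z-z')R+z'(R-R')$. By \eqref{eq:lip} and \eqref{eq:contract}, letting $T\to\infty$ and $\xi\to0$,
\[
\E|z-z'|\le\kappa\big(\theta\Delta(u)+\theta\varepsilon+e^{-c\theta}\big),
\]
where $\Delta(u)=\E\int_{t^*}^u|q(t,\cdot)-q'(t,\cdot)|\,dt$.

Let $\varepsilon\to0$. Lebesgue differentiation gives $\Delta'\le\kappa(\theta\Delta+e^{-c\theta})$ almost everywhere. By Gronwall's inequality, $\Delta(t^*+h)\le e^{(\kappa h-c)\theta}$. Fix $h<\min(h_1,c/\kappa)$ and let $\theta\to\infty$. Then $q=q'$ on $[0,t^*+h]$ almost surely. Being independent, both are deterministic there. So $P_C$ converges in probability on $[0,t^*+h]$.

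\subsection{Regularity}
Let $u\le t^*+h$. The number $\bar Y$ of class $k$ requests passing $u$ in the matching queue is a function of a Poisson input, whose intensity is now deterministic and has total mass $O(T)$. By (M), one input point changes $\bar Y$ by at most one. Condition on the number of points, apply the bounded differences inequality, and use the Poisson tail of that number. This gives $\Pr[|\bar Y-\E\bar Y|>\delta T]\le\kappa_\delta e^{-c_\delta T}$.

By \eqref{eq:compare} and the bounds on $\Xi$, we have $\E\bar Y=\nu_k(u)T+o(T)$, and $u$ is regular. This contradicts the definition of $t^*$. Formula \eqref{eq:limit} follows from \eqref{eq:little}.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:capacity}}
(a) Let $d_k\rho_k^*=1/2$ on $A=\{a,b,b',a'\}$, and $\rho_k^*=0$ elsewhere. The patterns $\{a,b'\}$ and $\{b,a'\}$ show that $\chi(\rho^*)\le1$. So $\rho^*$ is a limit of positive vectors with $\chi<1$.

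If (a) fails, a diagonal argument gives capacities $C\to\infty$ and loads tending to $\rho^*$ along which all $B_k\to0$. As $b\sim b'$, these two classes then cover $C-o(C)$ slices on average. On the other hand, $A$ is reduced by $\{a,a'\}$, and Lemma \ref{lem:drift} applies to every $k\in A$ when $v$ is small. By Lemma \ref{lem:search}(ii) with $u=0$, a positive fraction of the slices has pattern $\{a,a'\}$. This is a contradiction.

(b) Necessity follows from (a). In a graph with no induced four-vertex path, every maximal clique meets every maximal stable set \cite{cls}. Suppose $A(1)\ne\emptyset$ in Theorem \ref{thm:equal}. Take a maximal clique of $A(1)$, and extend it successively to maximal cliques of the larger active sets. The final clique $Q$ meets every pattern in the support of $p(t,\cdot)$, for almost all $t$. So $1\le\sum_{k\in Q}d_k\rho_k\le\chi(\rho)$.

(c) In both cases, the patterns used at $t$ have the largest size $\alpha(t)$ among the stable sets of active classes. Suppose some class is active at $t=1$. Let $\alpha_k$ be the least value of $\alpha(t)$ over the $t\le1$ at which $k$ is active. Sharing each position equally among the classes that use it gives $1\le\sum_kd_k\rho_k/\alpha_k$.

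Order the members of a stable set $J$ from the longest active to the shortest. The $i$th has $\alpha_k\ge i$, so $\sum_{k\in J}1/\alpha_k\le H_\alpha$. By the definition of $\chi$, we obtain $1\le H_\alpha\chi(\rho)$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:rf}}
Let $N_k(s)$ be the number of feasible class $k$ connections in state $s$. An \emph{edge} is a pair $(s,c)$ with $c$ feasible in $s$. If $c$ has class $k$, the scaled flows in the two directions are
\[
J^+(s,c)=\frac{\lambda_k\pi(s)}{N_k(s)},\qquad J^-(s,c)=\frac{\mu_k\pi(s+c)}{C}.
\]

\begin{lemma}\label{lem:entropy}
For any sets $\mathcal E_C$ of edges, $J^+(\mathcal E_C)\to0$ if and only if $J^-(\mathcal E_C)\to0$.
\end{lemma}
\begin{IEEEproof}
Stationarity gives $\sum(J^+-J^-)(g(s+c)-g(s))=0$ for every function $g$. Take $g=-\log\pi+\sum_kn_k\log(C\rho_k)$. Then
\begin{align*}
\Sigma&:=\sum(J^+-J^-)\log(J^+/J^-)\\
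&=\sum(J^--J^+)\log N_k(s).
\end{align*}
Since $N_k(s)\le N_k(s+c)+2D$, class $k$ contributes at most
\begin{align*}
&\E\big[\mu_k(n_k/C)\log(N_k+2D)-\lambda_k\log\max(N_k,1)\big]\\
&\quad\le\lambda_k\log(1+2D)+\mu_k\E(n_k/C-\rho_k)^+\log(C+2D).
\end{align*}
Poisson domination gives $\Sigma=O(1)$. The terms defining $\Sigma$ are nonnegative. So, with $x^\pm=J^\pm(\mathcal E_C)$, the log-sum inequality bounds $(x^+-x^-)\log(x^+/x^-)$ by $\Sigma$. The lemma follows.
\end{IEEEproof}

Suppose RF is not lossless. Along a subsequence, $(N_j/C)_j$ converges in law to a vector that has a zero coordinate with positive probability. Choose a nonempty $S$ that is exactly its set of zero coordinates with positive probability, and choose $k\in S$ satisfying \eqref{eq:rf}. There are then $\delta>0$ and $b_C=o(C)$ such that the sets
\[
\mathcal U_h=\{N_k\le b_C+h,\ N_j\ge2\delta C-h\ \text{for all }j\notin S\}
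\]
satisfy $\liminf\pi(\mathcal U_0)>0$.

Tile the spectrum with windows of a fixed length $L\ge D$. An \emph{operation} at $W$ either deletes a connection meeting $W$ whose class is outside $S$, or shifts a class $k$ connection inside $W$ to another feasible place inside $W$. Let $K_n(W)$ be the set of states from which at most $n$ operations produce a feasible class $k$ connection inside $W$. We claim that, for all fixed $n$ and $h$,
\begin{equation}\label{eq:rare}
\sum_W\pi(K_n(W)\cap\mathcal U_h)=o(C).
\end{equation}

For $n=0$ the sum is at most $b_C+h$. For the induction step, take $s\in(K_n(W)\setminus K_{n-1}(W))\cap\mathcal U_h$, and let $c$ be the connection on which the first operation acts. Each edge $(s-c,c)$ arises for at most two windows. So it suffices to show that these edges have total $J^-$ tending to zero. By Lemma \ref{lem:entropy}, we may show this for $J^+$ instead.
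\begin{itemize}
\item For a deletion of class $j$, we have $s-c\in K_{n-1}(W)\cap\mathcal U_{h+2D}$ and, for large $C$, $J^+(s-c,c)\le\lambda_j\pi(s-c)/(\delta C)$. There are $O(1)$ choices of $c$ per window, so the total is $o(1)$.
\item For a shift to $c'$, we have $s-c+c'\in K_{n-1}(W)\cap\mathcal U_{h+4D}$. So the edges $(s-c,c')$ have total $J^-$, and hence total $J^+$, tending to zero. Under RF, $J^+(s-c,c)=J^+(s-c,c')$. Each edge $(s-c,c')$ corresponds to at most $L$ choices of $c$.
\end{itemize}
This proves \eqref{eq:rare}.

In a window $W$, let $n_j(W)$ count the class $j$ connections that meet it. Delete those of classes outside $S$. The remaining connections of classes $j\sim k$ leave at most $1+\sum_{j\in S,\,j\sim k}n_j(W)$ uncovered intervals in $W$. Within each interval, shift the class $k$ connections lying inside $W$ to the left. This takes at most $n_0$ operations, where $n_0$ does not depend on $C$. If the state is not in $K_{n_0}(W)$, each interval has fewer than $d_k$ slices left over. Thus
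\[
L\le d_kn_k(W)+\sum_{j\in S,\ j\sim k}(d_j+d_k-1)n_j(W)+D.
\]
Sum over the windows. By \eqref{eq:rare}, with probability bounded away from zero,
\[
d_kn_k+\sum_{j\in S,\ j\sim k}(d_j+d_k-1)n_j\ge C\big(1-O(1/L)-o(1)\big).
\]
For large $L$, this contradicts \eqref{eq:rf} and Poisson domination.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:gap}}
Start with one route of rank $m$. Give each route of rank $\ell$ two children of each rank $1,\dots,\ell-1$. This yields $3^{m-1}$ routes. Each child begins with a link of its parent that no other route uses, and continues on new links, one for each of its own children. The network is a directed tree, and only parents and children conflict. Hence $\chi(\rho)=2\beta$.

Suppose the active classes are those of rank at least $\ell$. Those of rank $\ell$ have no active neighbor except possibly a parent, and every other active class has two children of rank $\ell$. Replacing a class of higher rank by these two children enlarges any stable set containing it. So the classes of rank $\ell$ form the unique heaviest stable set. They also reduce the active set: put each in a clique with its parent, unless that parent has already been assigned.

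The band schedule therefore gives rank $\ell$ the interval $((\ell-1)\beta,\ell\beta)$. By Theorem \ref{thm:bands}, its blocking probability tends to $\min\{1,(\ell-1/\beta)^+\}$. This proves the assertions about FF.

For RF, a class of lowest rank in $S$ has at most one neighbor in $S$. The left side of \eqref{eq:rf} is then less than $3\beta$, and Theorem \ref{thm:rf} applies.\hfill$\blacksquare$

\end{document}
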